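\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ms}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\keep}{\mathsf{keep}}
\newcommand{\eps}{\varepsilon}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}

\title{Sharp Thresholds for Repair over Sequences of Business Rule Cases, Assuming Unique Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Thresholds for Repair over Sequences of Cases}
\institute{}
\maketitle

\begin{abstract}
We study how many rules of a shared rule set an efficient method can keep if it must make $N$ business rule cases consistent by deleting rules. Suppose that every rule has at most $b\ge2$ derived premises, and that the repair costs of the cases sum to at most an $\eps$-fraction of the rule set. Assuming the Unique Games Conjecture and $\mathsf{P}\neq\mathsf{NP}$, we determine the best worst-case guarantee as $\eps\to0$, away from the transition points. Almost all rules can be kept while $N=o(\log(1/\eps))$. Beyond that scale the guarantee drops to an explicit constant, which is $(2\sqrt7-4)/3\approx43\%$ for $b=2$. It then descends an infinite staircase with steps at $N=\eps^{-1/s}$, $s=1,2,\dots$ Under the same complexity assumptions, the construction also answers a question of Dalmau and Krokhin on robust constraint satisfaction.
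\end{abstract}

\section{Introduction}

A company that automates its decisions applies one set of \emph{business rules} to many \emph{cases}, each of which supplies its own facts. Consider the rules
\begin{align*}
\mathit{overdraft}&\to\mathit{risky}, & \mathit{risky},\mathit{exposed}&\to\neg\mathit{approve},\\
\mathit{largeLoan}&\to\mathit{exposed}, & \mathit{guarantor}&\to\mathit{approve}.
\end{align*}
The case $\{\mathit{overdraft},\mathit{largeLoan},\mathit{guarantor}\}$ leads to a contradiction. Its facts are given, so a rule has to yield, and that choice affects all other cases.

Corea, Thimm and Delfmann~\cite{CTD} therefore analyse a sequence of cases as a whole. They measure its overall inconsistency by summing over the cases, and they rank the shared rules by culpability to recommend an order for re-modelling. Their complexity results concern the exact evaluation of particular measures. This leaves two questions about the task that the measures serve:
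\begin{enumerate}
\item If the overall inconsistency is very small, can any efficient method restore consistency while keeping most of the rules?
\item If not, how many rules can be kept, and how does this depend on the number of cases?
\end{enumerate}

For one case, question~1 has a positive answer. Zwick~\cite{Zwick} showed that if deleting an $\eps$-fraction of a Horn formula makes it satisfiable, then one can efficiently find a sufficient deletion whose relative size vanishes with $\eps$. Guruswami and Zhou~\cite{GZ} showed that, under the Unique Games Conjecture (UGC), the optimal loss for clauses of length three is $\Theta(1/\log(1/\eps))$. Such \emph{robust} algorithms have since been studied for general constraint languages~\cite{BK,BCGPZ,DKKMMO,DK}. Raghavendra~\cite{Rag} showed that semidefinite programming is optimal for every fixed language under UGC, but his theorem does not say what the optimum is. Simultaneous approximation~\cite{BKS} treats several instances that share an assignment, whereas our cases share the rules and have separate models. We know of no earlier answer to question~2.

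Our contribution is an answer to both questions for repair by deletion, for rules with at most $b\ge2$ derived premises, and under UGC and $\mathsf P\ne\mathsf{NP}$ (Section~3). Let the summed repair cost be at most an $\eps$-fraction of the rule set, with $\eps\to0$. Question~1 has a positive answer for $N\ll\log(1/\eps)$ cases and a negative one for $N\gg\log(1/\eps)$. In the latter range the optimal guarantee runs through infinitely many constants, which we compute. Each is the largest density of a rule set with a bounded nesting of linear recursion. The optimal algorithm discards all rules outside a random structure of this kind \emph{before it looks at any case}, and then loses almost nothing more. In the worst case, no efficiently computable culpability ranking does better.

Section~4 gives the matching hardness results. It also shows, under the same assumptions, that robust algorithms with polynomial loss can need arbitrarily small exponents. This answers a question raised in~\cite{DK} and restated in~\cite{DKKMMO}. Section~2 contains preliminaries, Section~5 concludes, and all proofs are in Appendix~A.

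\section{Preliminaries}

\textbf{Business Rule Bases.}
We use the formalism of~\cite{CTD}. A \emph{rule} has the form $l_1,\dots,l_k\to l_0$ with literals $l_j$ and $k\ge1$. A \emph{fact} is a literal. The \emph{minimal model} of a set of facts and rules is the least set of literals that contains the facts and is closed under the rules. The set is \emph{consistent} if this model contains no pair $a,\neg a$. A multiset of rule bases is a tuple $\ms=(\F_1\cup\R,\dots,\F_N\cup\R)$ with a shared rule set $\R$ and consistent fact sets $\F_i$.

A literal is \emph{derived} if it is the head of a rule in $\R$. The derived body literals of a rule are its \emph{premises}. The other body literals are its \emph{input conditions}, and their number is not restricted. The \emph{width} of $\ms$ is the largest number of premises of a rule.

\begin{example}
The rules in the introduction have width~2. The rule for $\neg\mathit{approve}$ has two premises, and the other rules have none.
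\end{example}

\noindent\textbf{Measuring Overall Inconsistency.}
A set $S\subseteq\R$ is \emph{safe} if every $\F_i\cup S$ is consistent. Let $\mathcal I(\F\cup\R)$ be the least number of rules whose deletion makes $\F\cup\R$ consistent. We use its $\Sigma$-induced measure in the sense of~\cite{CTD}, and the cost of a joint repair:
\[
m^\Sigma(\ms)=\sum_{i=1}^N\mathcal I(\F_i\cup\R),\qquad
\tau(\ms)=\min\{|\R\setminus S| : S\text{ safe}\}.
\]
Clearly $\tau(\ms)\le m^\Sigma(\ms)$.

\medskip
\noindent\textbf{Known Results.}
A proof of UGC~\cite{Khot} has recently been announced~\cite{UGT}. We keep it as an explicit hypothesis, and use it only through the first two facts below.

\begin{fact}[Raghavendra~\cite{Rag}]\label{f:rag}
Consider a weighted instance of constraints over a finite domain, with costs in $[0,1]$, in which every assignment has average cost at least $c$. Let $\mathcal D$ be a distribution on assignments. Suppose that each constraint has a local distribution on its variables that agrees with $\mathcal D$ on every pair of them, and that the local distributions have average cost at most $c'$. Then under UGC, for all $\eta>0$, it is $\mathsf{NP}$-hard to distinguish instances over the same cost functions with optimum at most $c'+\eta$ from those with optimum at least $c-\eta$.
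\end{fact}
The distributions here form a solution of the basic semidefinite relaxation. Weights can be replaced by multiplicities at an arbitrarily small error.

\begin{fact}[Guruswami and Zhou~\cite{GZ}]\label{f:gz}
Under UGC there is $c>0$ such that, for all small $\eta>0$, the following is $\mathsf{NP}$-hard. Given a Horn formula with at most three literals per clause, distinguish whether the least fraction of violated clauses is at most $\eta$ or at least $c/\log(1/\eta)$.
\end{fact}

\begin{fact}[Dinur et al.~\cite{DGKR}]\label{f:vc}
For $k\ge3$ and $\eta>0$, it is $\mathsf{NP}$-hard to distinguish $k$-uniform hypergraphs with a vertex cover of relative size at most $2/k$ from those in which every vertex set of relative size at least $\eta$ contains a hyperedge.
\end{fact}

\begin{fact}[Erd\H{o}s~\cite{Erdos}]\label{f:box}
Fix $k$, $t$ and $\eta>0$. For large $q$, every subset of $[q]^k$ of density at least $\eta$ contains a product $A_1\times\dots\times A_k$ with all $|A_j|=t$.
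\end{fact}

\section{Repair Guarantees for Multisets of Business Rule Bases}

\subsection{The thresholds}

\begin{definition}[Repair Guarantee]
Let $\keep^\Sigma_b(\eps,N)$ be the supremum of all $\alpha$ for which some polynomial-time algorithm returns a safe set of at least $\alpha|\R|$ rules whenever $\ms$ has $N$ cases, width at most $b$, and $m^\Sigma(\ms)\le\eps|\R|$. Define $\keep^\tau_b(\eps,N)$ in the same way with the weaker promise $\tau(\ms)\le\eps|\R|$.
\end{definition}
Under either promise, a safe set of $(1-\eps)|\R|$ rules exists. Deleting rules in the order given by a polynomial-time culpability measure is one of the admitted algorithms, whether or not the measure is $\Sigma$-induced or is recomputed along the way.

For $b\ge2$ define
\[
\Phi(x)=\max\Big\{\frac1{b+1},\ \max_{w\ge0}\frac{x+w+bw^2}{(1+w)^{b+1}}\Big\},\qquad
\kappa_\infty=\max_{w>0}\frac{w+bw^2}{(1+w)^{b+1}-1}.
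\]
Put $\kappa_{-1}=0$ and $\kappa_s=\Phi(\kappa_{s-1})$. Likewise put $\lambda_0=1/(b+1)$ and $\lambda_s=\Phi(\lambda_{s-1})$.

\begin{theorem}\label{t:main}
Assume UGC and $\mathsf P\neq\mathsf{NP}$. Let $b\ge2$ and $N=N(\eps)$. As $\eps\to0$, the guarantee $\keep^\Sigma_b(\eps,N)$ tends to
\begin{description}
\item[(a)] $1$, if $N=o(\log(1/\eps))$;
\item[(b)] $\kappa_\infty$, if $N/\log(1/\eps)\to\infty$ and $N=\eps^{-o(1)}$;
\item[(c)] $\kappa_s$, if $N=\eps^{-\gamma+o(1)}$ with $\frac1{s+1}<\gamma<\frac1s$ for an integer $s\ge0$, where $\frac10=\infty$.
\end{description}
The guarantee $\keep^\tau_b(\eps,N)$ has the same limit in (a) and (b), and also in (c) if $b\ge4$. For $b\in\{2,3\}$, its limit points in (c) lie in $[\lambda_s,\kappa_s]$.
\end{theorem}

If the number of cases is unbounded, UGC is not needed.

\begin{theorem}\label{t:many}
Let $b\ge1$ and $\delta>0$. Consider multisets of width at most $b$ with any number of cases and $\tau(\ms)\le\eps|\R|$. For small enough $\eps>0$, a safe set of $(\frac1{b+1}-\delta)|\R|$ rules can be found in polynomial time. For every $\eps>0$, finding one of $(\frac1{b+1}+\delta)|\R|$ rules is $\mathsf{NP}$-hard.
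\end{theorem}
The constant $1/(b+1)$ is the probability that a head follows its $b$ premises in a random order. Theorem~\ref{t:many} thus resembles the approximation resistance of ordering problems~\cite{GHMRC}.

\subsection{Layouts and the optimal algorithms}

The constants come from the following refinement of piecewise linear programs~\cite{UVG}.

\begin{definition}[Layout]
A \emph{layout of depth $s$} is an ordered partition into possibly empty blocks $V_0,\dots,V_k$ with integer levels $\ell_0=-1$ and $0\le\ell_1\le\dots\le\ell_k\le s$. A rule with head in $V_c$ \emph{fits} if $c\ge1$ and either
\begin{description}
\item[(F1)] all its premises lie in earlier blocks, or
\item[(F2)] one premise lies in $V_c$ and all others lie in blocks of level below $\ell_c$.
\end{description}
It \emph{fits strictly} if it fits and does not use (F2) at level~$0$.
\end{definition}
Give the blocks masses $w_c\ge0$ with sum~$1$. Let $t_c$ be the total mass before $V_c$, and $x_c$ the total mass at levels below $\ell_c$. If literals are placed independently according to the masses, a rule with $b$ premises and a different head fits with probability
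\begin{equation}\label{e:value}
\sum_{c\ge1}w_c\big(t_c^{\,b}+b\,w_c\,x_c^{\,b-1}\big).
\end{equation}

\begin{proposition}\label{p:density}
Let $b\ge2$. The supremum of \eqref{e:value} over layouts of depth $s$ is $\kappa_s$, and the probability of fitting strictly can be made arbitrarily close to $\lambda_s$. Both sequences increase strictly to $\kappa_\infty<1$. They coincide if $b\ge4$.
\end{proposition}

Our algorithms round a linear program with thresholds, following the approach of \cite{DK,GZ,Zwick}. For few cases no layout is needed.

\begin{proposition}\label{p:few}
For fixed width $b$ and $\tau(\ms)\le\eps|\R|$, a safe set of $\big(1-O(N/\log(1/\eps))\big)|\R|$ rules can be found in polynomial time.
\end{proposition}

\begin{proposition}\label{p:alg}
For $b\ge2$, $s\ge0$ and $\delta>0$ there is a constant $C$ such that, for width at most $b$, one can find in polynomial time a safe set of at least
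\begin{itemize}
\item $(\kappa_s-\delta-CN^s\eps)|\R|$ rules if $m^\Sigma(\ms)\le\eps|\R|$,
\item $(\lambda_s-\delta-CN^s\eps)|\R|$ rules if $\tau(\ms)\le\eps|\R|$.
\end{itemize}
For $s=0$, the second bound also holds for $b=1$, with $\lambda_0=1/2$.
\end{proposition}

Table~\ref{tab} summarizes the results for width two.

\begin{table}
\centering
\begin{tabular}{|l|c|c|}
\hline
Number of cases & Promise on $m^\Sigma$ & Promise on $\tau$\\
\hline
$N\ll\log(1/\eps)$ & 1 & 1\\
$\log(1/\eps)\ll N\le\eps^{-o(1)}$ & 0.4305 & 0.4305\\
\quad$\vdots$ & $\vdots$ & $\vdots$\\
$N=\eps^{-\gamma}$, $1/3<\gamma<1/2$ & 0.4294 & 0.4283 to 0.4294\\
$N=\eps^{-\gamma}$, $1/2<\gamma<1$ & 0.4235 & 0.4167 to 0.4235\\
$N=\eps^{-\gamma}$, $\gamma>1$ & 0.3849 & 0.3333 to 0.3849\\
unbounded & 0.3849 & 0.3333\\
\hline
\end{tabular}
\smallskip
\caption{Optimal fraction of rules kept for $b=2$ as $\eps\to0$, under UGC and $\mathsf P\ne\mathsf{NP}$ (rounded).}\label{tab}
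\end{table}

\section{Complexity Analysis}

We first prove hardness for a problem in which rules come in bundles and almost no bundle can be kept. A single reduction then turns bundles into individual rules, and it produces the constants of Section~3.

\subsection{From bundles to rules}

Let $\Pi$ be a finite set of \emph{ports}. A \emph{clause} has the form $A\to p$ or $A\to\bot$, with $A\subseteq\Pi$ and $p\in\Pi\setminus A$.

\begin{definition}[Bundle System]
A \emph{bundle system} with $N$ cases over a clause family $\C$ consists of disjoint sets of atoms $X_p$, $p\in\Pi$, and a finite multiset $E$ of \emph{bundles}. A bundle $e$ names an atom $e(p)\in X_p$ for each port and a set $e[i]\subseteq\C$ for each case. Given truth assignments $\sigma=(\sigma_1,\dots,\sigma_N)$, the bundle \emph{fails} case $i$ if $\sigma_i$ violates a clause of $e[i]$, read on the atoms $e(p)$. It \emph{passes} if it fails no case. The system is
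\begin{itemize}
\item \emph{$\eps$-good} if, for some $\sigma$, a bundle fails at most $\eps$ cases on average;
\item \emph{weakly $\eps$-good} if, for some $\sigma$, at least a $(1-\eps)$-fraction of the bundles pass;
\item \emph{$\delta$-bad} if, for every $\sigma$, less than a $\delta$-fraction of the bundles pass.
\end{itemize}
\end{definition}

We use the following families.
\begin{itemize}
\item $\C_{\rm path}$ has two ports and all clauses with $|A|\le1$.
\item $\C_\infty$ has four ports and all clauses.
\item $\C_s$, for $s\ge1$, has ports $P_0,\dots,P_s$ and $P'_1,\dots,P'_s$. Its clauses are $\emptyset\to P_j$ for $0\le j\le s$, the clause $P_s\to\bot$, and
\begin{equation}\label{e:step}
P_{j-1},P_j\to P'_j\qquad\text{and}\qquad P_{j-1},P'_j\to P_j\qquad(1\le j\le s).
\end{equation}
\end{itemize}

\begin{proposition}\label{p:transfer}
Let $(\C,\kappa)$ be $(\C_{\rm path},\frac1{b+1})$ with $b\ge1$, or $(\C_s,\kappa_{s-1})$ or $(\C_\infty,\kappa_\infty)$ with $b\ge2$. For every $\delta>0$ there are a constant $G$ and a polynomial-time map from bundle systems over $\C$ with $N$ cases to multisets $\ms$ of width at most $b$ with $GN$ cases, such that:
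\begin{itemize}
\item if the system is $\eps$-good, then $m^\Sigma(\ms)\le G\eps|\R|$;
\item if it is weakly $\eps$-good, then $\tau(\ms)\le G\eps|\R|$;
\item if it is $\delta/G$-bad, then every safe set has fewer than $(\kappa+3\delta)|\R|$ rules.
\end{itemize}
\end{proposition}

\subsection{Hard bundle systems}

Cases will play the role of parallel repetitions of a game. To locate the transitions, we need a repetition bound whose exponent is linear in the losing probability.

A \emph{game} consists of a random pair of questions $(u,v)$ and partial maps $\pi_{u,v}$ between two answer sets, all sets being finite. The first player sees $u$ and answers $\alpha$. The second sees $v$, and they win if her answer equals $\pi_{u,v}(\alpha)$. In the \emph{blinded} game, an independent fair coin decides whether $v$ is replaced by a symbol $*$, for which $\pi_{u,*}$ is a constant total map.

\begin{proposition}\label{p:rep}
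Let $w(u,\alpha)\in[0,1]$ and $0<\beta\le1$. Suppose that whenever the first player uses strategy $f$, the game is lost with probability at least $\beta\,\E\,w(u,f(u))$. Then all strategies for $N$ parallel independent rounds of the blinded game satisfy
\[
\E\Big[\mathbf 1_{\text{all rounds won}}\cdot\exp\Big(\frac\beta{24}\sum_{i=1}^Nw(u_i,\alpha_i)\Big)\Big]\le1 .
\]
\end{proposition}
For $w\equiv1$ this is a form of strong parallel repetition on expanders, due to Raz and Rosen~\cite{RR}. Blinding goes back to Feige and Kilian~\cite{FK}. Our proof adds the weight $w$ to the operator argument of Dinur and Steurer~\cite{DS}.

\begin{proposition}\label{p:hard}
Each of the following distinctions is $\mathsf{NP}$-hard, (b) and (c) under UGC.
\begin{description}
\item[(a)] For all $\eps,\delta>0$: weakly $\eps$-good versus $\delta$-bad systems over $\C_{\rm path}$.
\item[(b)] For an absolute constant $c>0$, all small $\eta>0$ and all $N$: $N\eta$-good versus $e^{-cN/\log(1/\eta)}$-bad systems over $\C_\infty$ with $N$ cases.
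\item[(c)] For fixed $s\ge1$ and $\delta>0$ and every large constant $n$: $n^{-s+o(1)}$-good versus $\delta$-bad systems over $\C_s$ with $n^{1+o(1)}$ cases. Here $o(1)$ refers to $n\to\infty$.
\end{description}
\end{proposition}
Part~(c) is the main construction. Each of its $s$ levels multiplies a small error probability by $n$. It uses two distributions with equal pairwise marginals, an idea familiar from~\cite{AM}. One satisfies \eqref{e:step}. In the other, the ports $P_j,P'_j$ reveal almost nothing about $P_{j-1}$.

A constraint language has \emph{loss} $g$ if some polynomial-time algorithm satisfies a $(1-g(\eps))$-fraction of the constraints of every $(1-\eps)$-satisfiable instance. Dalmau and Krokhin asked whether every language with loss $O(\eps^{1/k})$ for some $k$ has such a loss with $k$ bounded by an absolute constant~\cite{DKKMMO,DK}.

\begin{corollary}\label{c:hier}
Assume UGC and $\mathsf P\neq\mathsf{NP}$. For every $s\ge1$, some finite constraint language has loss $O(\eps^{1/(s+1)})$, but does not have loss $O(\eps^c)$ for any $c>1/(s+1)$.
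\end{corollary}

\section{Conclusion}

Under UGC and $\mathsf P\ne\mathsf{NP}$, a small overall inconsistency does not imply that the responsible rules can be found efficiently. For width at least two, this is possible only up to about $\log(1/\eps)$ cases. Beyond that, the number of cases determines how much nested recursion an efficient repair can handle, and this in turn determines how many rules it can keep. These are worst-case statements about deletion, so better guarantees for culpability rankings must rest on further structure of real rule sets. The behaviour at the transition points remains open, as does the exact value of $\keep_b^\tau$ in Theorem~\ref{t:main}(c) for $b\in\{2,3\}$.

\section*{Appendix A: Proofs of Technical Results}

\subsection*{Proof of Proposition~\ref{p:density}}

\textbf{Upper bound.} We use induction on $s$, the value for $s=-1$ being $0$. Let $x$ be the mass at levels below $s$. If $x=0$, then \eqref{e:value} is a lower Riemann sum of $\int_0^1t^b\,dt=1/(b+1)\le\kappa_s$. Otherwise rescale so that $x=1$, noting that \eqref{e:value} is homogeneous of degree $b+1$. The lower levels contribute at most $\kappa_{s-1}$. A block of level $s$ occupies an interval $[t,t+w]$ with $t\ge1$ and contributes $wt^b+bw^2$.

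Merging blocks $[1,t]$ and $[t,t+w]$ changes the value by $w(1+2b(t-1)-t^b)$. By the mean value theorem, this is nonnegative if $t^{b-1}\le2$. We may therefore merge all blocks with $t^{b-1}\le2$ into one block $[1,1+w']$. The value up to its end is at most $\kappa_{s-1}+w'+bw'^2\le\kappa_s(1+w')^{b+1}$. Each later block has $t^{b-1}>2$, so it contributes at most
\[
wt^b+\tfrac b2t^{b-1}w^2\le\frac{(t+w)^{b+1}-t^{b+1}}{b+1}\le\kappa_s\big((t+w)^{b+1}-t^{b+1}\big).
\]
The sum telescopes to the claimed bound.

\medskip\noindent
\textbf{Attainment.} Many small blocks of level $0$ approach $1/(b+1)$, using only (F1). Appending one block of relative mass $w$ at a new level turns a value $x$ into $(x+w+bw^2)/(1+w)^{b+1}$. These two operations approach $\kappa_s$, and they approach $\lambda_s$ for strict fitting.

\medskip\noindent
\textbf{The sequences.} The ratio defining $\kappa_\infty$ is below $1$, tends to $0$ as $w\to\infty$, and equals $(1+bw/2+O(w^2))/(b+1)$ near $0$. Its maximum therefore exists and lies strictly between $1/(b+1)$ and $1$. Let $0\le x<\kappa_\infty$. A maximizer shows that $\Phi(x)>x$. Also $x+w+bw^2<\kappa_\infty(1+w)^{b+1}$ for all $w\ge0$, so $\Phi(x)<\kappa_\infty$. As $\Phi$ is continuous, both sequences increase strictly to $\kappa_\infty$.

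Finally let $B=b+1\ge5$. The equality $\kappa_0=\lambda_0$ follows from
\[
\tbinom B2w^2\le1+\tbinom B3w^3+\tbinom B4w^4 .
\]
Substitute $10v^2=\binom B2w^2$. The ratios $\binom B3/\binom B2^{3/2}$ and $\binom B4/\binom B2^2$ increase with $B$, so it suffices that $1+10v^3+5v^4-10v^2\ge0$ for $v\ge0$. The minimum is $1/16$, at $v=1/2$. \qed

\subsection*{Proofs of Propositions~\ref{p:few} and~\ref{p:alg}}

\textbf{The linear program.} Call a rule \emph{enabled} in case $i$ if its input conditions lie in $\F_i$. Take variables $y^i_l\in[0,1]$ and $d^i_r\ge0$. Require $y^i_l=0$ for $l\in\F_i$, $y^i_a+y^i_{\neg a}\ge1$ for all atoms $a$, and
\[
y^i_{\mathit{head}(r)}\le d^i_r+\sum_{l\text{ premise of }r}y^i_l\qquad\text{for $r$ enabled in case $i$.}
\]
A repair gives a solution, with $y^i_l=0$ on the resulting minimal model and $y^i_l=1$ elsewhere. Under the promise on $m^\Sigma$, we can thus compute a solution with $\sum_{i,r}d^i_r\le\eps|\R|$. Under the promise on $\tau$, we can compute one with $d^i_r=d_r$ for all $i$ and $\sum_rd_r\le\eps|\R|$.

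Given thresholds $\theta_l\in(0,\frac12]$, an enabled rule is \emph{cut} in case $i$ if all its premises satisfy $y^i_l<\theta_l$ and its head does not. The rules that are never cut form a safe set. Indeed, $\F_i\cup\{l\text{ derived}:y^i_l<\theta_l\}$ is closed under them, and it is consistent because all its members have $y^i_l<\frac12$.

\medskip\noindent
\textbf{Few cases.} Let $\eps$ be small, as the claim is otherwise trivial, and put $L=\lfloor\frac12\log_{2b}(1/\eps)\rfloor$. Delete the at most $4\sqrt\eps|\R|$ rules with $d_r>(2b)^{-L}/4$. Use the common threshold $\theta=(2b)^{-J}/2$ with $J$ uniform in $[L]$. If a remaining rule is cut in case $i$, its largest premise value lies in $[\theta/(2b),\theta)$. This holds for at most one $J$. Hence the best $J$ cuts at most $N|\R|/L$ rules, which proves Proposition~\ref{p:few}.

\medskip\noindent
\textbf{Choosing a layout.} Rules whose head occurs in their body have no effect, so we set them aside and keep them. Fix a layout of depth $s$ with rational masses and value at least $\kappa_s-\delta/2$, and place the derived literals at random. Every other rule fits with at least this probability, because removing a premise preserves fitting. The method of conditional expectations finds a placement that is at least as good as the average.

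Discard the rules that do not fit, and form the linear program for the fitting rules. From now on, ``derived'' refers to this smaller rule set. The literals in $V_0$ are then no longer derived, so an (F2) rule at level $0$ has only one premise.

\medskip\noindent
\textbf{Rounding.} For a parameter $\Lambda\ge1$ put
\[
T=\tfrac14(4b)^{-k}\Lambda^{-s},\qquad T_c=(4b)^c\Lambda^{\ell_c}\,T\quad(1\le c\le k).
\]
Give $V_c$ the threshold $UT_c$, with a single $U$ uniform in $[1,2]$. Consider a rule $r$ with head in $V_c$ that is cut in case $i$.
\begin{itemize}
\item Under (F1), its premise values sum to at most $UT_c/4$. Hence $d^i_r\ge T_c/2$.
\item Under (F2), let $x$ be its premise in $V_c$. Each other premise has value below $2T_c/\Lambda$, so $y^i_x<UT_c\le y^i_x+d^i_r+2bT_c/\Lambda$. This has probability at most $d^i_r/T_c+2b/\Lambda$.
\end{itemize}
The expected number of cut rules is therefore at most
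\begin{equation}\label{e:round}
\frac2T\sum_{i,r}d^i_r+\frac{2bN}{\Lambda}|\R| .
\end{equation}
For $\delta\le1$, taking $\Lambda=6bN/\delta$ gives the first bound.

For the second bound, keep only the strictly fitting rules of a layout that achieves $\lambda_s-\delta/2$. Delete the at most $2\eps|\R|/T$ rules with $d_r\ge T/2$. No remaining (F1) rule is ever cut. An (F2) rule now has $T_c\ge\Lambda T$, so it is cut in a given case with probability at most $3b/\Lambda$. The same $\Lambda$ gives the bound. For $s=0$ only (F1) is used, and the argument also covers $b=1$.

In both versions, only polynomially many values of $U$ need to be tried. \qed

\subsection*{Proof of Proposition~\ref{p:transfer}}

Let $Q_q$ be the set of tuples $(x_1,\dots,x_b;z)$ with distinct entries in $[q]$. We view them as rules with premises $x_1,\dots,x_b$ and head $z$. A \emph{tree} of $K\subseteq Q_q$ is a finite rooted tree labelled by $[q]$, with at least one inner node, in which each inner node and its $b$ children form a rule of $K$.

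We say that $K$ \emph{expresses} $\C$ if there is a map $\iota:\Pi\to[q]$ such that every clause $A\to p$ of $\C$ has a tree of the following kind. For each $p'\in A$ it has its own designated leaf, labelled $\iota(p')$. If $p\neq\bot$, the root is also designated and is labelled $\iota(p)$.

\medskip\noindent
\textbf{Step 1: If $|K|>\kappa q^{b+1}$, then $K$ expresses $\C$.}
Draw arcs from the premises of each rule of $K$ to its head. Write $u\leadsto v$ if $u=v$ or there is a path from $u$ to $v$. A nonempty such path gives a tree with root $v$ and a leaf $u$.

For $\C_{\rm path}$, a cycle suffices, with both ports mapped to one of its elements. If there is no cycle, a topological order shows that $|K|\le q^{b+1}/(b+1)$.

For $b\ge2$, a \emph{chain of length $t$} is a sequence $z_0,\dots,z_t$ of heads of rules of $K$ such that each $z_j$ with $j\ge1$ heads a rule with two distinct premises $x,y$ satisfying $z_j\leadsto x$ and $z_{j-1}\leadsto y$. There is then a tree with root $z_j$ and two distinct leaves labelled $z_j$ and $z_{j-1}$. So a chain of length $s$ expresses $\C_s$, with $P_j$ and $P'_j$ mapped to $z_j$.

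Suppose that there is no chain of length $s$. Put the non-heads in $V_0$. Give each head $v$ as its level the largest $t$ such that some chain has $z_t\leadsto v$. Levels lie in $\{0,\dots,s-1\}$ and do not decrease along arcs. As the other blocks, take the strongly connected components of heads, ordered by level and then topologically. If a rule has a premise in the block of its head, then every other premise lies in $V_0$ or has a smaller level, because a chain reaching that premise can be extended by this rule. All other rules satisfy (F1). Thus all of $K$ fits a layout of depth $s-1$, and Proposition~\ref{p:density} gives $|K|\le\kappa_{s-1}q^{b+1}$.

If $|K|>\kappa_\infty q^{b+1}$, there are therefore chains of every length, and one of them repeats an element $z$. This gives a tree with root $z$ and two leaves $z$. Substituting it into itself gives any number of leaves $z$. So $K$ expresses $\C_\infty$, with all ports mapped to $z$.

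\medskip\noindent
\textbf{Step 2: Gadgets.}
A \emph{gadget} consists of an injective $\iota$ and one tree per clause as above, such that the label of each non-designated node is used by no other node and by no port. We claim that, for large $q$, every $K\subseteq Q_q$ of density at least $\kappa+2\delta$ contains all rules of some gadget.

Choose $q_0>b$ with $(\kappa+\delta)|Q_{q_0}|>\kappa q_0^{b+1}$. By averaging, the preimage of $K$ has density at least $\kappa+\delta$ in $Q_{q_0}$ for at least a $\delta$-fraction of the injections $[q_0]\to[q]$. A fraction independent of $q$ have the same such preimage $K_0$. By Fact~\ref{f:box}, these injections contain a product $A_1\times\dots\times A_{q_0}$ of sets of any prescribed constant size, and the sets are necessarily disjoint. Replacing each entry $u$ of a rule of $K_0$ by any member of $A_u$ gives a rule of $K$. Apply Step~1 to $K_0$, and choose different representatives for all ports and non-designated nodes. This proves the claim.

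Fix such a $q$. Let $\Omega$ be the set of all gadgets in $Q_q$, and put $G=|\Omega|$.

\medskip\noindent
\textbf{Step 3: The reduction.}
We treat repeated bundles as distinct objects. For $\mathbf e=(e_\omega)_{\omega\in\Omega}\in E^\Omega$ and $u\in[q]$, define the atom
\[
[u,\mathbf e]=\big(u,(\psi_\omega)_{\omega\in\Omega}\big),\qquad
\psi_\omega=\begin{cases}e_\omega(p)&\text{if $\omega$ maps the port $p$ to $u$,}\\ e_\omega&\text{if $\omega$ maps no port to $u$.}\end{cases}
\]
For each $\mathbf e$, the set $\R$ contains a \emph{copy} of $Q_q$, consisting of the rules
\[
\mathit{on},\,[x_1,\mathbf e],\dots,[x_b,\mathbf e]\to[z,\mathbf e].
\]
Here $\mathit{on}$ is a new atom for each rule, called its \emph{switch}. Switches are input conditions, so the width is at most $b$.

The cases are the pairs $(\omega,i)$. For each $\mathbf e$ and each clause in $e_\omega[i]$, take the tree of this clause in $\omega$, inside copy $\mathbf e$. The facts of case $(\omega,i)$ are the switches and non-designated leaves of these trees, together with the negated root of each tree whose clause has head $\bot$. Each such fact set is consistent.

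\emph{Good systems.} Fix $\sigma$. In case $(\omega,i)$, delete all copies for which $e_\omega$ fails case $i$. If $\omega$ maps $p$ to $u$, give $[u,\mathbf e]$ the value $\sigma_i(e_\omega(p))$. Make the positive facts true. In the remaining copies, evaluate the non-designated inner nodes of the switched-on trees from the leaves upwards. Make all other atoms false. This is well defined, since the value of $[u,\mathbf e]$ depends only on $u$ and $\psi_\omega$. It satisfies all facts and all remaining rules, so the case is consistent.

The deleted fraction of $\R$ equals the fraction of bundles that fail case $i$. Summing over $(\omega,i)$ gives the first claim. Deleting every copy in which some $e_\omega$ does not pass gives the second.

\emph{Bad systems.} Let $S$ be safe, with density at least $\kappa+3\delta$ in $\R$. It has density at least $\kappa+2\delta$ in at least a $\delta$-fraction of the copies. Hence it contains one fixed gadget $\omega$ in at least a $\delta/G$-fraction of them. Fix all $e_{\omega'}$ with $\omega'\neq\omega$ so that this still holds for a $\delta/G$-fraction of the choices of $e_\omega$. The atom at the position of port $p$ now depends only on $e_\omega(p)$. Let $\sigma_i(e_\omega(p))$ be true if that atom lies in the minimal model of $S$ in case $(\omega,i)$. This model is closed and consistent, so every bundle whose copy retains $\omega$ passes. The system is thus not $\delta/G$-bad. \qed

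\subsection*{Proof of Proposition~\ref{p:rep}}

For a function $h(u,\alpha)\ge0$ define, for the blinded game,
\[
(Th)(u)=\sum_\alpha h(u,\alpha),\qquad
(Ah)(v,a)=\E\Big[\sum_{\alpha:\,\pi_{u,v}(\alpha)=a}e^{\beta w(u,\alpha)/24}h(u,\alpha)\;\Big|\;v\Big].
\]
We use $L^2$ norms, with the given distributions on questions and counting measure on answers. We claim that $\|Ah\|\le\|Th\|$.

For fixed $Th$, convexity lets us assume that $h(u,\cdot)$ is supported on one answer $f(u)$. Write $w=w(u,f(u))$, $g(u)=e^{\beta w/24}h(u,f(u))$ and $\bar g=\E g$. In the unblinded game, draw $u,u'$ independently given $v$. Let $D$ be the event that $\pi_{u,v}(f(u))$ and $\pi_{u',v}(f(u'))$ are not both defined and equal. Put $Z=\operatorname{Var}g+\E[g(u)^2\mathbf 1_D]$. By the symmetry of $u$ and $u'$,
\[
\|Ah\|^2=\tfrac12\bar g^2+\tfrac12\E[g(u)g(u')\mathbf 1_{\neg D}]\le\E g^2-Z/2 .
\]
The second player can sample $u'$ herself and answer accordingly, so $\Pr[D]\ge\beta\,\E w$. From $\bar g^2\le2g^2+2(g-\bar g)^2$ we get $\bar g^2\Pr[D]\le2Z$. Hence
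\[
\E[g^2w]\le2\bar g^2\,\E w+2\operatorname{Var}g\le6Z/\beta .
\]
It follows that $\|Ah\|^2\le\E[g^2(1-\beta w/12)]\le\E[g^2e^{-\beta w/12}]=\|Th\|^2$.

Both operators preserve nonnegativity. Replacing one tensor factor at a time therefore gives $\|A^{\otimes N}h\|\le\|T^{\otimes N}h\|$ for all $h\ge0$. If $h$ is the indicator of the first player's strategy, the right side is $1$. The expectation to be bounded is the inner product of $A^{\otimes N}h$ with the indicator of the second player's strategy, which has norm $1$. \qed

\subsection*{Proof of Proposition~\ref{p:hard}(a) and (b)}

\textbf{(a)} Choose integers $k\ge\max\{3,2/\eps\}$ and $n\ge4k/\delta$. Take a hypergraph from Fact~\ref{f:vc} with $\eta=\delta/(2(2n)^{k+1})$, and order each hyperedge. The atoms of the two ports are the two sides of $K_{n,n}$. There is one bundle for each pair of an edge of $K_{n,n}$ and a vertex of the hypergraph.

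There is one case for each simple path $a_0,\dots,a_k$ in $K_{n,n}$ and each hyperedge $(v_1,\dots,v_k)$. In it, the bundle $(a_{j-1}a_j,v_j)$ carries $a_{j-1}\to a_j$. The first of these bundles also carries $\emptyset\to a_0$, and the last also carries $a_k\to\bot$. All other bundles carry nothing.

Given a vertex cover, choose in each case some $v_j$ in the cover and make exactly $a_0,\dots,a_{j-1}$ true. Only bundles of cover vertices fail, so a small cover makes the system weakly $\eps$-good.

Conversely, let a $\delta$-fraction of the bundles pass. For at least a $\delta/2$-fraction of the vertices, the passing edges form a graph of average degree at least $\delta n/2\ge2k$. Such a graph contains a path with $k$ edges. At least an $\eta$-fraction of the vertices therefore share one path. They contain no hyperedge, since the $k$ bundles of the corresponding case cannot all pass.

\medskip\noindent
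\textbf{(b)} Take a formula from Fact~\ref{f:gz}. Let $u$ be a random clause and $v$ a random variable of $u$. The first player assigns the variables of $u$. The map $\pi_{u,v}$ returns the value of $v$, and is undefined if $u$ is violated.

A bundle is an outcome of $N$ blinded rounds, with multiplicity proportional to its probability. Three ports hold three atoms indexed by $(u_1,\dots,u_N)$, which stand in case $i$ for the variables of $u_i$. The fourth port holds an atom indexed by $(v_1,\dots,v_N)$. If $v_i\neq*$, then $e[i]$ contains the clause $u_i$, unless it is a tautology, and both implications between the fourth port and the port of $v_i$. Otherwise $e[i]$ is empty.

An assignment that violates at most an $\eta$-fraction of the clauses shows that the system is $N\eta$-good. In the other case of Fact~\ref{f:gz}, the game is lost with probability at least $\beta=c/(3\log(1/\eta))$. Proposition~\ref{p:rep} with $w\equiv1$ bounds the passing fraction by $e^{-\beta N/24}$, which gives the claim with a smaller constant. \qed

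\subsection*{Proof of Proposition~\ref{p:hard}(c)}

We build a weighted bundle system of constant size and apply Fact~\ref{f:rag} to it.

\medskip\noindent
\textbf{Step 1: Parameters.}
Put $h=\lceil\ln^2n\rceil$, $\zeta=n^{-s-1}$, and $\rho_j=n^{j-s}$ for $0\le j<s$. For $1\le j\le s$, start at $p_{j,0}=\zeta$ and repeatedly increase the current value $p$ by
\[
\min\{p,\,1-p,\,\rho_{j-1}\}/(2h^2).
\]
Stop at $\rho_j$ if $j<s$, and at $1-\zeta$ if $j=s$, shortening the last step if necessary. There are $O(h^2n)$ steps in which the minimum is $\rho_{j-1}$, and $O(h^2\log n)$ others. By repeating values, we obtain sequences $p_{j,0},\dots,p_{j,M}$ with a common even $M$ such that $n\le M=O(h^2n)$. Put
\[
p_{0,M}=\rho_0,\qquad N=h^2M,\qquad\beta=\frac1{(s+1)hM}.
\]
Then $\beta N=h/(s+1)$. The system will have $3N$ cases.

For a step from $p=p_{j,t}$ to $p+\Delta=p_{j,t+1}$, let $\rho=\rho_{j-1}$ and $\nu=\min\{p,1-p-\Delta,\rho\}/h$. Note that $\Delta\le\nu/h$. Define a distribution $\mu_{j,t}$ on bits $(x,z,y)$ by
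\[
\begin{array}{c|cccc}
(x,z)&(1,0)&(0,1)&(1,1)&(0,0)\\\hline
\text{total mass}&\ \nu\ &\ \nu+\Delta\ &\ p-\nu\ &\ 1-p-\Delta-\nu\\
\text{mass with }y=1&0&\Delta&\nu&\nu
\end{array}
\]
with one modification: in the heavier of the last two cells, a further mass $\rho-\Delta-2\nu$ also has $y=1$. For large $n$ these two cells have mass at least $(h-1)\nu$, and the heavier one has mass at least $1/3$. Hence:
\begin{description}
\item[(M1)] The means of $x,z,y$ are $p$, $p+\Delta$ and $\rho$.
\item[(M2)] $\Pr[y=1\mid x,z]\le2/h$ for all $x,z$.
\item[(M3)] The four points of odd parity have mass at least $\nu$. Two of them are the points with $y=0$ and $x\neq z$, and these have mass exactly $\nu$.
\end{description}

\noindent
\textbf{Step 2: The system.}
A \emph{symbol} is either $*$ or a pair of a \emph{type} $t$ and a string in $\{0,1\}^D$, where $D$ is chosen later. One \emph{round} gives each port a symbol and tests some clauses, as follows.

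The port $P_0$ has type $M$. Independently for each $j\ge1$, the port $P_j$ has type $M$ with probability $1-1/h$, and otherwise a uniform type in $\{0,2,\dots,M-2\}$. With probability $\frac12$ the round is blinded and tests nothing. Otherwise choose $j\in\{0,\dots,s\}$ uniformly. If $j=0$, test $\emptyset\to P_0$ with probability $1/M$. If $j\ge1$, let $t$ be the type of $P_j$ and choose $t'=t\pm1$ uniformly.
\begin{itemize}
\item If $t'=-1$, test $\emptyset\to P_j$.
\item If $t'=M+1$, test $P_s\to\bot$ when $j=s$, and nothing when $j<s$.
\item Otherwise give $P'_j$ type $t'$, and draw three strings from $\mu_{j,\min(t,t')}^{\otimes D}$. Of $P_j$ and $P'_j$, the port of smaller type gets the $x$-string and the other gets the $z$-string. If $P_{j-1}$ has type $M$, it gets the $y$-string and both clauses \eqref{e:step} are tested.
\end{itemize}
Each remaining port $P_k$ of type $t$ gets independent bits of mean $p_{k,t}$. The remaining primed ports get $*$. By (M1), the law of a string given its level and type is always the same.

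A bundle is an outcome of $3N$ independent rounds, weighted by its probability. Its atom at a port is the tuple of that port's $3N$ symbols, and $e[i]$ is the set of clauses tested in round $i$.

\medskip\noindent
\textbf{Step 3: One game per level.}
In the game of level $j$, the first player sees the symbol of $P_j$ in an unblinded round. The second sees the symbol of $P'_j$ if it is not $*$, and in that case their truth values must agree. Otherwise, and always for $j=0$, she is told only which clause on $P_j$ alone is tested, if any. The first player's value must then satisfy that clause.

For $j<s$, let $w=1$ if the first player has type $M$ and answers false, and $w=0$ otherwise. For $j=s$, let $w\equiv1$. Fix strategies, and let $\phi_t$ be the probability that a symbol of type $t$ is answered false. For $j\ge1$, each possible pair $(t,t')$ is chosen with probability at least $\beta$. So the game is lost with probability at least
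\[
\beta\Big(\phi_0+\sum_{t<M}|\phi_{t+1}-\phi_t|+\mathbf 1_{j=s}\,(1-\phi_M)\Big)\ge\beta\,\E w .
\]
For $j=0$, the losing probability is $\phi_M/((s+1)M)\ge\beta\,\E w$. Thus Proposition~\ref{p:rep} applies at every level.

\medskip\noindent
\textbf{Step 4: For every $\sigma$, almost all bundles fail at least three cases.}
Split the rounds into three groups of size $N$. Fix $\sigma$ and a group $H$, and condition on the rounds outside $H$. Let $\mathcal K$ be the event that no case in $H$ fails. A bundle that fails at most two cases fails none in some group, so it suffices to show that $\Pr[\mathcal K]=o(1)$. All $o(1)$ terms in this step depend only on $n$ and $s$.

Let $Z_j$ be the set of $i\in H$ for which $P_j$ does not have type $M$ in round $i$, or $\sigma_i(e(P_j))$ is false. It is a function of the atom $e(P_j)$. We show by induction that, for $j<s$, there is $a_j=o(1)$ with
\begin{equation}\label{e:ind}
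\Pr[\mathcal K\text{ and }|Z_j|>a_jN]=o(1).
\end{equation}
For $j=0$, Proposition~\ref{p:rep} bounds this probability by $e^{-\beta a_0N/24}$, so $a_0=h^{-1/2}$ works.

Now let $1\le j\le s$ and $a=a_{j-1}$. Put $Z=Z_{j-1}$ if $|Z_{j-1}|\le aN$, and $Z=\emptyset$ otherwise. Define the deterministic set
\[
H'=\{i\in H:\Pr[i\in Z]\le\sqrt a\}.
\]
Since $\E|Z|\le aN$, we have $|H\setminus H'|\le\sqrt aN$. Call round $i$ a \emph{mismatch} if the symbol of $P'_j$ is not $*$ and $\sigma_i(e(P_j))\neq\sigma_i(e(P'_j))$. On $\mathcal K$, the clauses \eqref{e:step} force every mismatch in $H$ into $Z_{j-1}$. Let $J$ be the first mismatch in $H'$, or a dummy value if there is none.

We claim that $J$ is nearly independent of $Y=e(P_{j-1})$. Let $\Theta$ list the types, including $*$, of $P_j$ and $P'_j$ in the rounds of $H$. By (M1), $Y$ is independent of $\Theta$. For each pair $k$ of a round in $H$ and a string position, let $W_k$ collect the bits of $P_j$ and $P'_j$ there. Given $\Theta$, the $W_k$ are independent and they determine $J$.

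The atom $Y$ depends on the $W_k$ only through $y$-bits. Let $B$ contain each $k$ independently with probability $2/h$. By (M2), we can generate a $y$-bit by setting it to $0$ if $k\notin B$, and otherwise to $1$ with probability $\frac h2\Pr[y=1\mid W_k]$. So $Y$ is a function of $\Theta$, $B$, $W_B=(W_k)_{k\in B}$ and independent randomness. For the mutual information we obtain
\begin{align*}
I(J;Y)&\le I(J;Y\mid\Theta)\le I(J;W_B\mid B,\Theta)\\
&\le\frac2h\sum_kI(J;W_k\mid W_{<k},\Theta)\le\frac2h\ln(N+1)=o(1).
\end{align*}
The third inequality uses the chain rule and the fact that, for independent $W_k$, conditioning on further $W_{k'}$ cannot decrease $I(J;W_k\mid\cdot)$.

By Pinsker's inequality, the law of $(J,Y)$ is within $o(1)$ of the product of its marginals. As $Z$ is a function of $Y$, we get $\Pr[J\in Z]\le\sqrt a+o(1)$. With \eqref{e:ind} for $j-1$, the probability that $\mathcal K$ holds and $H'$ contains a mismatch is therefore $o(1)$.

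If $\mathcal K$ holds and $H'$ contains no mismatch, then $\sigma$ wins the blinded game of level $j$ in all rounds of $H'$. Condition on the rounds outside $H'$ and apply Proposition~\ref{p:rep}.
\begin{itemize}
\item Let $j<s$. The probability of winning with more than $h^{-1/2}N$ false answers of type $M$ is $o(1)$. By Markov's inequality, so is the probability that more than $h^{-1/2}N$ rounds of $H$ have another type. This proves \eqref{e:ind} with $a_j=\sqrt a+2h^{-1/2}$.
\item Let $j=s$. The probability of winning is at most $e^{-\beta|H'|/24}=o(1)$. Hence $\Pr[\mathcal K]=o(1)$.
\end{itemize}

\noindent
\textbf{Step 5: Local distributions.}
View each atom as a variable with domain $\{\mathrm{true},\mathrm{false}\}^{\Pi\times[3N]}$. View each bundle as a constraint that reads the $p$-part of its $p$-th variable. Its cost is $1$ if at least three cases fail, and otherwise the number of failed cases divided by $3N$. By Step~4, every assignment has average cost $1-o(1)$.

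To define $\mathcal D$, choose independent uniform positions $d_1,\dots,d_{3N}\in[D]$. An atom is false in case $i$ exactly if its $i$-th symbol has bit $1$ at position $d_i$. The unused parts of the variables are constant.

For a fixed bundle, $\mathcal D$ induces a product distribution over the rounds. We modify the factor of each round that tests \eqref{e:step}. For each joint value of the other ports, consider the four odd points of $(x,z,y)$ and the least of their four masses. Subtract this amount from each odd point and add it to each even point. This preserves the marginal of every set of ports that omits one of the three tested ports. The product of the resulting factors therefore agrees with $\mathcal D$ on every pair of variables.

In such a round, the strings of the other ports are independent of the tested triple. By (M3) and the law of large numbers, the expected remaining mass with $y=0$ and $x\ne z$ tends to $0$ as $D\to\infty$. Only these points violate \eqref{e:step}. The tests on a single port contribute a failure probability of at most $\max\{\rho_0/M,\zeta\}=\zeta$.

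For large $D$, over a random bundle and its local distribution, the cases thus fail independently, each with probability at most $2\zeta$. The average cost is at most $2\zeta+(6\zeta N)^3$. This is at most $3\zeta$ for large $n$, because $\zeta N=n^{-s+o(1)}$ and $3s>s+1$.

\medskip\noindent
\textbf{Step 6: Hardness.}
By Fact~\ref{f:rag}, it is $\mathsf{NP}$-hard to distinguish optimum at most $4\zeta$ from optimum above $1-\delta$. Every instance over these cost functions is a bundle system over $\C_s$, in which $X_p$ consists of the $p$-parts of the variables. A bundle fails at most $3N$ times its cost many cases, so the first kind of instance is $12\zeta N$-good. A passing bundle has cost $0$, so the second kind is $\delta$-bad. \qed

\subsection*{Proofs of Theorems~\ref{t:main} and~\ref{t:many}}

We have $\keep^\tau_b\le\keep^\Sigma_b\le1$. Part~(a) of Theorem~\ref{t:main} follows from Proposition~\ref{p:few}. In part~(c) we have $N^s\eps\to0$, and in part~(b) this holds for every fixed $s$. Propositions~\ref{p:density} and~\ref{p:alg} then give all the lower bounds.

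For the upper bounds, note that safety can be checked in polynomial time. Adding cases with no facts changes neither $m^\Sigma$ nor the safe sets. Fix $\delta>0$ and take $G$ from Proposition~\ref{p:transfer}.
\begin{itemize}
\item For (b), apply Proposition~\ref{p:hard}(b) with $\eta=\eps^2$ and $N'=\lfloor\min\{N/G,\log^2(1/\eps)\}\rfloor$ cases. For small $\eps$ we have $GN'\eta\le\eps$, and the bad systems are $\delta/G$-bad. Hence $\keep^\Sigma_b\le\kappa_\infty+3\delta$.
\item For (c), choose $\gamma'$ with $1/(s+1)<\gamma'<\gamma$. Apply Proposition~\ref{p:hard}(c) to $\C_{s+1}$, with $n=\lceil\eps^{-\gamma'}\rceil$ and with $\delta/G$ in place of $\delta$. For small $\eps$ we have $Gn^{1+o(1)}\le N$ and $Gn^{-s-1+o(1)}\le\eps$. Hence $\keep^\Sigma_b\le\kappa_s+3\delta$.
\end{itemize}
Letting $\delta\to0$ proves Theorem~\ref{t:main}. Theorem~\ref{t:many} follows from Proposition~\ref{p:alg} with $s=0$, and from Propositions~\ref{p:transfer} and~\ref{p:hard}(a). \qed

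\subsection*{Proof of Corollary~\ref{c:hier}}

Bundle systems over $\C_s$ with one case correspond to the instances of a finite constraint language on the domain $\{\mathrm{true},\mathrm{false}\}^\Pi$, as in Steps~5 and~6 above.

For the algorithm, turn each clause occurrence into a rule with its own switch, and make the switches facts. Replace $\bot$ by an atom whose negation is a fact. Put the atoms of $P_j$ and $P'_j$ into one block of level $j$, and the new atom into a last block of level $s$. All rules fit this layout. Let $\eps'|E|$ be the optimum of the linear program, so $\eps'=O(\eps)$. By \eqref{e:round}, deleting $O(\Lambda^s\eps'+1/\Lambda)|E|$ rules suffices. Take $\Lambda=\Theta(\eps'^{-1/(s+1)})$, or a large multiple of $|E|$ if $\eps'=0$. The resulting minimal model satisfies all bundles that lost no rule. This gives loss $O(\eps^{1/(s+1)})$.

For hardness, take a system from Proposition~\ref{p:hard}(c) with $\delta=\frac12$, and form the disjoint union of its $n^{1+o(1)}$ cases. The least fraction of violated constraints is at most $n^{-s-1+o(1)}$ for a good system, and at least $n^{-1-o(1)}$ for a bad one. For large $n$, an algorithm with loss $O(\eps^c)$ and $c>1/(s+1)$ would distinguish the two. \qed

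\end{document}
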